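\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\def\abm{{\bm{a}}}
\def\dbm{{\bm{d}}}
\def\rbm{{\bm{r}}}
\def\ubm{{\bm{u}}}
\def\wbm{{\bm{w}}}
\def\xbm{{\bm{x}}}
\def\ybm{{\bm{y}}}
\def\xast{{\bm{x}^\ast}}
\def\Dsf{{\mathsf{D}}}
\def\Gsf{{\mathsf{G}}}
\def\Isf{{\mathsf{I}}}
\def\Jsf{{\mathsf{J}}}
\def\Tsf{{\mathsf{T}}}
\def\zer{\mathsf{zer}}
\def\nablahat{{\widehat{\nabla}}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}

\title{A Direct Convergence Proof for\\ Online Regularization by Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online regularization by denoising (On-RED) reconstructs an image from
minibatch gradients and a denoiser. Wu, Sun, Liu, and Kamilov bounded its
expected fixed-point residual for convex data-fidelity terms and nonexpansive
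denoisers. The established route to this bound passes through the descent
lemma, the Baillon--Haddad theorem, and the calculus of averaged operators.
We give a direct proof in which one scalar integral and one completed square
take the place of that chain. The proof has no lemmas and uses no outside
result. It yields the original theorem in full, and it gives sharp constants
on a step-size interval twice as long.
\end{abstract}

\section{Introduction}

Reconstructing an image $\xbm\in\R^n$ from noisy data requires a balance
between the measurements and a prior. In \emph{regularization by denoising
(RED)}~\cite{Romano}, the measurements enter through a data-fidelity term $g$
and the prior through a denoiser $\Dsf_\sigma:\R^n\to\R^n$. The reconstruction
is a zero of the residual
\begin{equation}
\label{Eq:G}
\Gsf(\xbm):=\nabla g(\xbm)+\tau(\xbm-\Dsf_\sigma(\xbm)),\qquad\tau>0.
\end{equation}
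For most denoisers $\Gsf$ is not a gradient~\cite{Reehorst}, so there is no
objective function whose decrease could be tracked.

Wu \emph{et al.}~\cite{OnRED} introduced \emph{online RED (On-RED)}, which
estimates $\nabla g$ from a random minibatch. Their main theorem bounds the
mean of $\|\Gsf\|_2^2$ along the iterates when $g$ is convex, $\nabla g$ is
$L$-Lipschitz, and $\Dsf_\sigma$ is nonexpansive. Its difficulty lies in the
inequality
\begin{equation}
\label{Eq:Key}
\|\Gsf(\xbm)\|_2^2\le\Lambda\,\Gsf(\xbm)^\Tsf(\xbm-\xast),
\qquad\text{where}\quad\Lambda:=L+2\tau\quad\text{and}\quad\Gsf(\xast)=\bm 0,
\end{equation}
whose consequences they import from the operator-theoretic analysis
in~\cite{BCRED}. Later work improved the treatment of the minibatch noise. Here
we shorten the path to~\eqref{Eq:Key}.

This paper makes two contributions:
\begin{itemize}
\item We prove Theorem~1 of~\cite{OnRED} from first principles. The idea is to
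move $\xbm$ and $\xast$ in opposite directions by the \emph{whole} scaled
residual $\Gsf(\xbm)/\Lambda$. The data term and the denoiser then satisfy
bounds of the same form, with constants $L$ and $2\tau$, and the sum of these
two bounds is~\eqref{Eq:Key}.
\item We show by examples that the resulting constants are sharp, and that the
only analytic step of the proof cannot be replaced by monotonicity and
Lipschitz continuity alone.
\end{itemize}

\section{Background}

We recall how the bound has been obtained before, and then separate what our
proof borrows from what it changes.

\subsection{Operator Analysis of RED}

Sun \emph{et al.}~\cite[proof of Theorem~1, parts (a)--(c)]{BCRED} show that
$\Gsf$ is $(1/\Lambda)$-cocoercive, which gives~\eqref{Eq:Key}. Written out
with its textbook prerequisites, their argument has five stages:
\begin{enumerate}
\item[(i)] the descent lemma, a quadratic upper bound on $g$;
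\item[(ii)] the Baillon--Haddad theorem~\cite{BH,BC}, by which $\nabla g$ is
$(1/L)$-cocoercive;
\item[(iii)] the conversion of this fact into nonexpansiveness of
$\Isf-(2/L)\nabla g$;
\item[(iv)] the representation of $\Isf-(2/\Lambda)\Gsf$ as a convex
combination of that operator and $\Dsf_\sigma$, which makes it nonexpansive;
\item[(v)] the conversion back to cocoercivity, now of $\Gsf$.
\end{enumerate}
The proof in~\cite{OnRED} builds on these stages. It adds two propositions on
the update operator, and it controls a noise cross term by the Cauchy--Schwarz
inequality, Jensen's inequality, and an assumed bound on all iterates.

\subsection{Stochastic Fixed-Point Iterations}

That cross term has mean zero, and its contribution to the bound is known to be
removable. The closest earlier result is Theorem~1 of the SIMBA
paper~\cite{SIMBA}, whose analysis is also based on averaged operators. For the
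same algorithm and step sizes $\gamma\le1/\Lambda$, it gives the bound
$\Lambda[\|\xbm^0-\xast\|_2^2/(\gamma t)+\gamma\nu^2/B]$, in the notation
below, without assuming bounded iterates. An asynchronous variant is treated
in~\cite{Async}. Residual bounds of this type also follow from results on
stochastic Krasnosel'skii--Mann
iterations~\cite[Proposition~5.1]{Bravo},~\cite[Theorem~2.10]{Cortild}. These
take a nonexpansive operator as given, so applying them to On-RED still
requires stages (i)--(iv). Our last step, which expands a square and
telescopes, is the standard one in this literature. We claim no novelty for it
or for the form of the improved bound.

\subsection{Three-Point Inequalities}

Evaluating $g$ at two oppositely displaced points is a device used by Wachsmuth
and Wachsmuth~\cite[proofs of Lemmas~2.1 and~3.4]{WW}. They obtain our
inequality~\eqref{Eq:Data} from the descent lemma for a general displacement,
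and then optimize the displacement to get cocoercivity of $\nabla g$.
Inequalities of this shape are also known as three-point estimates;
see~\cite[Section~7.1]{CV}.

The analytic content of~\eqref{Eq:Data} is therefore that of the
Baillon--Haddad theorem, and we prove it in full. The saving has two sources.
First, integrating along both displacements at once does the work of (i)
and~(ii) in a single step. Second, we choose the displacement from $\Gsf$
rather than optimizing it for $\nabla g$. The denoiser can then be added in
directly, and the auxiliary operators and conversions of (iii)--(v) are not
needed.

\section{Online Regularization by Denoising}

Let $g=\frac1I\sum_{i=1}^Ig_i$, where each $g_i$ accounts for one part of the
data. Fix a starting point $\xbm^0\in\R^n$, a step size $\gamma>0$, and a
minibatch size $B\ge1$. On-RED~\cite{OnRED} is the iteration
\begin{equation}
\label{Eq:OnRED}
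\xbm^k=\xbm^{k-1}-\gamma\left[\nablahat g(\xbm^{k-1})
+\tau(\xbm^{k-1}-\Dsf_\sigma(\xbm^{k-1}))\right],
\qquad\nablahat g:=\frac1B\sum_{b=1}^B\nabla g_{i_b}.
\end{equation}
The indices $i_1,\dots,i_B$ are drawn afresh at each iteration, uniformly from
$\{1,\dots,I\}$ and independently of each other and of the past. Each $\xbm^k$
takes finitely many values, so all expectations below are finite.

\section{Convergence Analysis under Convexity}

We work under the three assumptions of~\cite{OnRED}.

\begin{assumption}
\label{As:Data}
(a) Each $g_i$ is convex and has an $L$-Lipschitz gradient, where $L>0$.
(b) There is $\nu>0$ such that, at each iteration,
\[
\E[\nablahat g(\xbm)]=\nabla g(\xbm)\qquad\text{and}\qquad
\E[\|\nablahat g(\xbm)-\nabla g(\xbm)\|_2^2]\le\nu^2/B.
\]
\end{assumption}
\noindent
From part (a) we use only that the average $g$ is convex and has an
$L$-Lipschitz gradient.

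\begin{assumption}
\label{As:Zero}
The set $\zer(\Gsf)$ of zeros of $\Gsf$ is nonempty, and
$\|\xbm^k-\xast\|_2\le R_0$ for all $\xast\in\zer(\Gsf)$ and all $k\ge0$.
\end{assumption}
\noindent
We use the distance bound only at $k=0$, and only to express the result in
terms of $R_0$.

\begin{assumption}
\label{As:Denoiser}
The denoiser satisfies
$\|\Dsf_\sigma(\xbm)-\Dsf_\sigma(\ybm)\|_2\le\|\xbm-\ybm\|_2$ for all
$\xbm,\ybm\in\R^n$.
\end{assumption}
\noindent
We use this only when $\ybm$ is one fixed zero of $\Gsf$.

\begin{theorem}
\label{Thm:Main}
Let Assumptions~\ref{As:Data}--\ref{As:Denoiser} hold, let
$\xast\in\zer(\Gsf)$, and put $\Lambda=L+2\tau$. For all $t\ge1$, $B\ge1$, and
$\gamma\in(0,2/\Lambda)$, the iterates~\eqref{Eq:OnRED} satisfy
\begin{equation}
\label{Eq:Sharp}
\E\left[\frac1t\sum_{k=1}^t\|\Gsf(\xbm^{k-1})\|_2^2\right]
\le\frac{\Lambda}{\gamma(2-\gamma\Lambda)}
\left[\frac{\nu^2\gamma^2}{B}+\frac{\|\xbm^0-\xast\|_2^2}{t}\right].
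\end{equation}
In particular, for $\gamma\in(0,1/(L+2\tau)]$,
\begin{equation}
\label{Eq:Original}
\E\left[\min_{1\le k\le t}\|\Gsf(\xbm^{k-1})\|_2^2\right]
\le\E\left[\frac1t\sum_{k=1}^t\|\Gsf(\xbm^{k-1})\|_2^2\right]
\le\frac{L+2\tau}{\gamma}
\left[\frac{\nu^2\gamma^2}{B}+\frac{2\gamma\nu}{\sqrt B}R_0
+\frac{R_0^2}{t}\right].
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{Sec:Proof}.
\end{proof}
\noindent
Statement~\eqref{Eq:Original} is Theorem~1 of~\cite{OnRED}, with the same
hypotheses, step sizes, and constants. Statement~\eqref{Eq:Sharp} also implies
Theorem~1 of~\cite{SIMBA}, since its proof does not use $R_0$.

\section{Worst-Case Examples}

The two examples below mark the limits of the argument. The proof does not
depend on them.

\subsection{Sharpness of the Constants}

Take $n=1$, $I=2$, $g_{1,2}(x)=\frac L2x^2\pm\nu x$, and $\Dsf_\sigma(x)=-x$.
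Then $\Gsf(x)=\Lambda x$, and On-RED reads $x^k=\rho x^{k-1}-\gamma e_k$ with
$\rho=1-\gamma\Lambda\in(-1,1)$. The errors $e_k$ are independent and centered,
are bounded by $\nu$, and have variance $\nu^2/B$. The iterates are thus
bounded, and all three assumptions hold. Both \eqref{Eq:Key} and the one-step
bound~\eqref{Eq:Step} below are equalities here. Hence \eqref{Eq:Sharp} becomes
an equality when
\[
\frac1t\,\E[|x^t|^2]
=\frac{\rho^{2t}|x^0|^2}{t}
+\frac{\nu^2\gamma^2}{B}\cdot\frac{1-\rho^{2t}}{t(1-\rho^2)}
\]
is subtracted inside the bracket. As $t\to\infty$, each of these two terms is
negligible relative to its counterpart in the bracket. Taking $x^0=0$, or
letting $\nu\to0$, shows that neither coefficient in~\eqref{Eq:Sharp} can be
replaced by a smaller one independent of $t$.

\subsection{Necessity of the Gradient Structure}

Let $\Jsf$ be the rotation of $\R^2$ by a right angle. Replace $\nabla g$ and
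its estimates by the field $3\Jsf$, which is monotone and $3$-Lipschitz but is
not a gradient. Take $\tau=1$, $\Dsf_\sigma=0$, and $\gamma=1/\Lambda=1/5$.
Then $\Gsf=\Isf+3\Jsf$ vanishes only at the origin, and the update
$\Isf-\gamma\Gsf=(4\Isf-3\Jsf)/5$ is a rotation. The iterates stay bounded, yet
$\|\Gsf(\xbm^k)\|_2^2=10\|\xbm^0\|_2^2$ for all $k$. For $\xbm^0\ne\bm0$, this
violates~\eqref{Eq:Original} when $\nu$ is small and $t$ is large. Every proof
must therefore use more than the monotonicity and Lipschitz continuity of
$\nabla g$. Ours does so once, by integrating it.

\section{Conclusion}

We proved the convergence theorem for On-RED directly from its assumptions.
Testing the data term and the denoiser against one vector built from the RED
residual produces the constant $L+2\tau$ by addition. The standard expansion of
the squared distance then gives the original bound, together with a sharp
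version for all step sizes below $2/(L+2\tau)$.

\section{Proof of Theorem~\ref{Thm:Main}}
\label{Sec:Proof}

Fix $\xbm\in\R^n$ and set
\[
\ubm=\xbm-\xast,\qquad
\abm=\nabla g(\xbm)-\nabla g(\xast),\qquad
\dbm=\Dsf_\sigma(\xbm)-\Dsf_\sigma(\xast),\qquad
\rbm=\Gsf(\xbm)/\Lambda.
\]
Since $\Gsf(\xast)=\bm0$, we have $\Lambda\rbm=\abm+\tau(\ubm-\dbm)$. We test
both summands against $\wbm=2\rbm-\ubm$.

\paragraph{The data term.}
Let $\psi(s)=g(\xbm-s\rbm)+g(\xast+s\rbm)$. Then $\psi'(0)=-\abm^\Tsf\rbm$, and
$\psi'$ is $2L\|\rbm\|_2^2$-Lipschitz. By convexity,
$g(\xast+\rbm)-g(\xbm)\ge\nabla g(\xbm)^\Tsf(\rbm-\ubm)$ and
$g(\xbm-\rbm)-g(\xast)\ge-\nabla g(\xast)^\Tsf(\rbm-\ubm)$. Adding these gives
\[
\abm^\Tsf(\rbm-\ubm)\le\psi(1)-\psi(0)
\le\int_0^1\left(-\abm^\Tsf\rbm+2Ls\|\rbm\|_2^2\right)\mathrm{d}s
=-\abm^\Tsf\rbm+L\|\rbm\|_2^2,
\]
that is,
\begin{equation}
\label{Eq:Data}
\abm^\Tsf\wbm\le L\|\rbm\|_2^2.
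\end{equation}

\paragraph{The denoiser.}
Since $-\dbm^\Tsf\wbm\le\frac12\|\dbm\|_2^2+\frac12\|\wbm\|_2^2$ and
$\|\dbm\|_2\le\|\ubm\|_2$,
\begin{equation}
\label{Eq:Denoiser}
\tau(\ubm-\dbm)^\Tsf\wbm\le\frac\tau2\|\ubm+\wbm\|_2^2=2\tau\|\rbm\|_2^2.
\end{equation}
The sum of \eqref{Eq:Data} and~\eqref{Eq:Denoiser} is
$\Lambda\rbm^\Tsf(2\rbm-\ubm)\le\Lambda\|\rbm\|_2^2$. Thus
$\|\rbm\|_2^2\le\rbm^\Tsf\ubm$, which is~\eqref{Eq:Key}.

\paragraph{The iteration.}
Given $\xbm^{k-1}=\xbm$, the vector $\xbm^k-\xast$ has mean
$\ubm-\gamma\Gsf(\xbm)$ and variance at most $\nu^2\gamma^2/B$, by
Assumption~\ref{As:Data}(b). Expanding the square and using~\eqref{Eq:Key}, we
get
\begin{align}
\E\left[\|\xbm^k-\xast\|_2^2\mid\xbm^{k-1}=\xbm\right]
&\le\|\ubm-\gamma\Gsf(\xbm)\|_2^2+\frac{\nu^2\gamma^2}{B}\nonumber\\
&\le\|\xbm-\xast\|_2^2
-\frac{\gamma(2-\gamma\Lambda)}{\Lambda}\|\Gsf(\xbm)\|_2^2
+\frac{\nu^2\gamma^2}{B}.
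\label{Eq:Step}
\end{align}
Take expectations and sum over $k=1,\dots,t$. The distances telescope, and
discarding $\E[\|\xbm^t-\xast\|_2^2]\ge0$ gives~\eqref{Eq:Sharp}. If
$\gamma\le1/\Lambda$, then $2-\gamma\Lambda\ge1$. Since
$\|\xbm^0-\xast\|_2\le R_0$, $2\gamma\nu R_0/\sqrt B\ge0$, and a minimum is at
most an average, \eqref{Eq:Original} follows. \qed

\end{document}
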